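# Diurnal Availability in Federated Learning: The Price of a Superquantile Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study superquantile federated learning when $m\ge2$ blocks of devices come online in turn for $K$ days, with $n$ first-order queries per visit. Each block may receive its own model. For the average loss, one day gives error $O(n^{-1/2})$. We show that this fails at every conformity level $\theta\in(0,1)$. For bounded, convex, Lipschitz losses on bounded domains of arbitrary dimension, and fixed $\theta,m,K$, the minimax error is
$$
n^{-(1-5^{-R})/2},\qquad R=K+\Big\lfloor\frac{K-1}{m-1}\Big\rfloor,
$$
up to logarithmic factors. In particular, the rate after one day is $n^{-2/5}$, and order $\log\log n$ days are necessary and sufficient to come within logarithmic factors of $n^{-1/2}$. The lower bound covers all randomized algorithms. It holds for smooth losses when a fresh device answers each query, and for nonsmooth losses even when every available device answers every query.

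## 1 Introduction

Phones typically join federated training while idle and charging. The population seen by the server therefore rotates with the time of day. Eichner et al. [4] modeled this rotation by blocks of devices that appear in cyclic order. They showed that learning one common model can then take many days. They also found a remedy for the average loss: if each block may have its own model, the guarantee of independent sampling is recovered, even in a single day.

The average loss says little about atypical users. To protect them, the $\Delta$-FL framework of Laguel, Pillutla, Malick and Harchaoui [5] minimizes the superquantile, which is the mean loss over the worst-served fraction $\theta$ of devices. Their convergence result [5, Proposition 4] has every device participate throughout. Citing diurnal availability, they then estimate the tail threshold from the devices at hand, and leave that scheme unanalyzed.

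We ask how well any method can do under diurnal availability. Separate models no longer separate the problem, because whether a daytime device is in the tail depends on the losses of the nighttime devices. The blocks share only one number, the threshold, but this is enough to change the rate.

**Contributions.** All results concern bounded, convex, Lipschitz losses and one model per block.

(a) *Lower Bounds:* No algorithm beats the rate $n^{-(1-5^{-R})/2}$, up to factors depending on $\theta,m,K$ and a logarithm. One construction uses smooth losses and a fresh device for each query. A second uses nonsmooth losses and allows repeated exact evaluations of every available device.

(b) *Optimization Algorithm:* A method based on filtering devices at fixed thresholds attains this exponent for every $K$ and $m$.

(c) *The Number of Days:* For fixed $\theta$ and $m$, reaching error $n^{-1/2}\log^2n$ takes $(1+o(1))\frac{m-1}{m}\log_5\log n$ days.

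**Outline.** Section 2 defines the model, and Section 3 explains how the threshold couples the blocks. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 discusses earlier work. The proofs are in the appendices.

## 2 Problem Setting

Let $W\subset\mathbb R^d$ be compact and convex, with diameter at most $1$. A device $z$ has a convex, $1$-Lipschitz loss $F_z:W\to[0,1]$ and a fixed choice of subgradients $\nabla F_z$ of norm at most $1$. An *instance* consists of distributions $P_1,\dots,P_m$ over devices, called blocks, where $m\ge2$. The population is their uniform mixture.

**Superquantile Objective.** Fix a conformity level $\theta\in(0,1)$. If block $i$ is served the model $w_i\in W$, the superquantile [13] of the losses across the population is
$$
S_\theta(w_1,\dots,w_m)=\min_{\eta\in[0,1]}\Big\{\eta+\frac1{\theta m}\sum_{i=1}^m\mathbb E_{z\sim P_i}\big(F_z(w_i)-\eta\big)_+\Big\}.
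$$
Equivalently, $\theta S_\theta$ is the integral of the loss over the upper $\theta$-mass of its distribution. The objective of [5] is $F_\theta(w)=S_\theta(w,\dots,w)$. The *error* of an output $(w_1,\dots,w_m)$ is $S_\theta(w_1,\dots,w_m)-\min S_\theta$.

**Availability.** Training lasts $K\ge1$ days and consists of phases $p=1,\dots,Km$. In phase $p$, only the block $i\equiv p\pmod m$ is available, and the algorithm makes at most $n$ queries $w\in W$. We consider two kinds of access.

- Under *sampled access*, as in [4], a fresh device $z\sim P_i$ returns $F_z(w)$ and $\nabla F_z(w)$.
- Under *full access*, defined for finite blocks, every device of the block returns its weight, its loss and its subgradient at $w$.

Full access can simulate sampled access. It can also simulate local updates and the training of several models on the same device, provided each evaluation is counted.

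Algorithms know $W,\theta,m,K,n$. They may be randomized, and each query may depend on all earlier answers. Memory and computation are unrestricted.

**Notation.** We write $T=Kmn$, $L=1+\log T$, and
$$
R=1+\Big\lfloor\frac{(K-1)m}{m-1}\Big\rfloor=K+\Big\lfloor\frac{K-1}{m-1}\Big\rfloor,\qquad
\alpha_k=\frac{1-5^{-k}}2,\qquad \alpha=\alpha_R .
$$
Thus $K\le R\le2K-1$, and $R=K$ when $m>K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 The Shared Threshold

For $\eta\in[0,1]$, define
$$
f_i(w,\eta)=\theta\eta+\mathbb E_{z\sim P_i}(F_z(w)-\eta)_+,\qquad h_i(\eta)=\min_{w\in W}f_i(w,\eta).
$$
The first property says that the blocks interact through a single scalar.

**Property 1.** *The functions $f_i$ are jointly convex and the $h_i$ are convex. Both take values in $[0,1]$ and are $1$-Lipschitz in $\eta$. Moreover, $\theta\min S_\theta=\min_\eta\frac1m\sum_ih_i(\eta)$.*

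Conversely, the superquantile can force the blocks to agree on a scalar. Let $\omega=\frac12\min\{\theta,1-\theta\}$.

**Property 2.** *Suppose the first coordinate $x$ of $w$ lies in $[-1,1]$. For each block $i$, let $\tilde g_i$ be a random convex, $1$-Lipschitz function with $|\tilde g_i|\le1$ and mean $g_i$. Let a device of block $i$ have loss*
$$
0,\qquad \frac{1+x}8,\qquad\text{or}\qquad \frac58+\frac{\omega}{8(\theta-\omega)}\big(\tilde g_i(w)-x\big)
$$
*with probabilities $1-\theta-\omega$, $2\omega$ and $\theta-\omega$, respectively. These losses are convex, $1$-Lipschitz and $[0,1]$-valued. With $x_i$ the first coordinate of $w_i$,*
$$
S_\theta(w_1,\dots,w_m)=\mathrm{const}+\frac{\omega}{8\theta}\,\min_{y}\frac1m\sum_{i=1}^m\big(g_i(w_i)+|x_i-y|\big).\tag{1}
$$

**Illustration.** Take two blocks and $w=x\in[-1,1]$, with $g_1=(x+1)^2/4$ and $g_2=(x-1)^2/4$. Minimizing the superquantile within each block gives $x_1=-1$ and $x_2=1$, and the minimum in (1) is then $1$. Serving $x=0$ to both blocks gives $1/4$. So training each block against its own tail can leave a constant error, however much data is available.

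## 4 Algorithm and Convergence

**Training at a Fixed Threshold.** The routine $\mathrm{Solve}(\eta,\delta)$ runs stochastic gradient descent on the available block $i$, discarding each device whose loss is at most $\eta$. It then estimates the value reached. With $CL/\delta^2$ queries, it returns a model $w$ and a number $\hat h(\eta)$ such that, with high probability,
$$
f_i(w,\eta)\le\hat h(\eta)\le h_i(\eta)+\delta.\tag{2}
$$

**Summaries.** For each block, the server stores a list of triples $(\eta^q,w^q,\hat h^q)$ with $f_i(w^q,\eta^q)\le\hat h^q$. This *summary* defines
$$
U_i(\eta)=\min_{\lambda}\Big\{\sum_q\lambda_q\hat h^q+\Big|\eta-\sum_q\lambda_q\eta^q\Big|\Big\},
$$
where $\lambda$ ranges over probability vectors. The function $U_i$ is convex and $1$-Lipschitz. For a minimizing $\lambda$, put $w_i(\eta)=\sum_q\lambda_qw^q$. Property 1 gives
$$
h_i(\eta)\le f_i(w_i(\eta),\eta)\le U_i(\eta).\tag{3}
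$$
The summaries stand in for the blocks that are offline.

**Algorithm 1 (threshold refinement).** The input is a sequence $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$. Start each summary with $(0,w^0,1)$ and $(1,w^0,1)$ for any $w^0\in W$, so that $U_i\equiv1$.

In phase $p$, with block $i$ available, set
$$
k=\Big\lceil\frac p{m-1}\Big\rceil,\qquad\Delta=\varepsilon_{k-1},\qquad\delta=\varepsilon_k/7 .
$$
Write $\hat\psi(\eta)=\hat h(\eta)+\sum_{j\ne i}U_j(\eta)$. The value $\hat h(\eta)$ is obtained from $\mathrm{Solve}(\eta,\delta)$ when it is first needed in the phase.

1. *Search.* Starting from $[0,1]$, repeat $J=\lceil\log_{3/2}(m/\delta)\rceil$ times: evaluate $\hat\psi$ at the two trisection points, and discard the outer third next to the larger value. Pick $\eta_0$ in the remaining interval.
2. *Bracket.* Put $H=\hat\psi(\eta_0)+m\Delta+\delta$. If $\hat\psi(1)\le H$, set $\eta_+=1$. Otherwise bisect $[\eta_0,1]$ down to length at most $\delta/m$, keeping $\hat\psi\le H$ at the left end and $\hat\psi>H$ at the right end. Let $\eta_+$ be the right end. Define $\eta_-$ symmetrically.
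3. *Refine.* Starting from $[\eta_-,\eta_+]$, recursively halve every interval $[a,b]$ with $b-a>\delta$ and $\frac12(\hat h(a)+\hat h(b))-\hat h(\frac{a+b}2)>2\delta$.
4. *Store.* Replace the summary of block $i$ by all triples computed in this phase.

At the end, choose $\hat\eta$ minimizing $\sum_iU_i$ and output the models $w_i(\hat\eta)$. If a phase would exceed $n$ queries, stop and output arbitrary models.

**Theorem 3.** *Under sampled access, Algorithm 1 with suitable $(\varepsilon_k)$ has expected error at most*
$$
C\,\theta^{-1}m^{1/4}L^{5/4}\,n^{-\alpha}
$$
*on every instance, in every dimension.*

The proof is in Appendix B. The exponent arises as follows. When the other summaries have accuracy $\Delta$, the function $h_i$ is within about $\Delta$ of affine on the relevant thresholds. Improving the accuracy to $\varepsilon$ takes about $\sqrt{\Delta/\varepsilon}$ thresholds, at $\varepsilon^{-2}$ queries each. A budget of $n$ therefore gives $\varepsilon^5\approx\Delta/n^2$. This improvement can be repeated once every $m-1$ phases.

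## 5 Lower Bounds

Our main result shows that no method improves on this recursion.

**Theorem 4.** *Fix $\theta\in(0,1)$, $m\ge2$ and $K,n\ge1$. In each case below there is a domain $W$ such that every randomized algorithm has the stated expected error on some instance over $W$.*

*(a) Under sampled access, with $1$-Lipschitz gradients and $d\le CKL$, the expected error is at least*
$$
\frac{c\,(1-\theta)}{K^9m^2\sqrt L}\;n^{-\alpha}.
$$

*(b) Under full access, with three devices per block, possibly nonsmooth losses and $d$ polynomial in $T$, the expected error is at least*
$$
\frac{c\,(1-\theta)}{K^9m^2}\;n^{-\alpha}.
$$

*On these instances $\min S_\theta=\min_wF_\theta(w)$. The bounds therefore hold even if the algorithm only has to compete with the best single model.*

For fixed $\theta,m,K$, Theorems 3 and 4 match up to logarithmic factors. The first exponents are as follows.

| Days | Average loss | Superquantile, $m=2$ | Superquantile, $m>K$ |
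|---|---|---|---|
| $K=1$ | $1/2$ | $2/5$ | $2/5$ |
| $K=2$ | $1/2$ | $62/125$ | $12/25$ |
| $K=3$ | $1/2$ | $1562/3125$ | $62/125$ |

**The Construction.** By Property 2, it is enough to hide a scalar on which the blocks must agree. We write this scalar in a mixed radix. Each digit after the first is stored in one of many places, and the preceding digits say which. Inspecting one place is expensive, and inspecting all of them exceeds the budget. Consecutive digits are assigned to blocks in the order opposite to the daily cycle. By the time the algorithm learns where to look, the block it needs has just gone offline. Appendix C gives the proof.

**Corollary 5.** *Fix $\theta\in(0,1)$ and $m\ge2$. Under sampled access, let $K^\star(n)$ be the least number of days for which expected error $n^{-1/2}\log^2n$ can be guaranteed on all instances. As $n\to\infty$,*
$$
K^\star(n)=(1+o(1))\,\frac{m-1}m\,\log_5\log n .
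$$

## 6 Related Work

The objective and the device filtering step come from [5]. The later analysis of Pillutla et al. [11] gives finite-time rates for uniformly sampled cohorts. Under independent sampling, the convex superquantile problem has rate $T^{-1/2}$ at fixed $\theta$ [6, 15]. Theorem 4 shows that cyclic availability makes it polynomially harder for every fixed number of days.

The availability model and the use of one model per block are due to Eichner et al. [4]. Their lower bounds concern a single common model and disappear once separate models are allowed. Ours persist. Recent work treats non-stationary stochastic availability [17], uses tail risk to hedge against uncertain availability [12], and controls the realized superquantile of an adversarial sequence [2]. We know of no earlier minimax rate for superquantiles under cyclic availability.

Exponents that converge geometrically in the number of rounds are familiar from batched bandits [10]. The closest precedent is the batched convex optimization of Duchi, Ruan and Yun [3], whose lower bounds also use nested scales. In those problems the queries of a round are fixed in advance. Here the algorithm is fully sequential, and the delay comes from the shared threshold.

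The order in which we hide the digits is that of pointer chasing [8]. Theorem 4(b) uses the chain functions of Nemirovski [7], with random directions as in [16]. The square-root count in the refinement step is classical in the approximation of convex functions [14]. The routine Solve is a standard online-to-batch conversion [1, 18].

## 7 Conclusions

One model per block removes the effect of diurnal availability on the rate for the average loss, but not for the superquantile. We determined the resulting exponent for every number of days and blocks. Our bounds do not match in their logarithmic factors or in their dependence on $\theta$, $K$ and $m$. We also leave open the rate when the losses are smooth and a sampled device can be evaluated repeatedly.

# Appendices

## A The Shared Threshold: Proofs

**Proof of Property 1.** The positive part of the convex function $F_z(w)-\eta$ is convex. Expectation and partial minimization preserve convexity. The slopes of $f_i$ in $\eta$ lie in $[\theta-1,\theta]$, and $0\le f_i\le\theta\eta+1-\eta\le1$. The range and Lipschitz bounds pass to $h_i$. The identity follows by exchanging the minima over $\eta$ and over $(w_1,\dots,w_m)$. ∎

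**Proof of Property 2.** Since $\omega\le\theta-\omega$, all three losses are $1$-Lipschitz, and the third lies in $[3/8,7/8]$. The second lies in $[0,1/4]$. Hence the upper $\theta$-mass consists of all devices of the third type and the upper half of those of the second type.

The third type contributes $\mathrm{const}+\frac\omega{8m}\sum_i(g_i(w_i)-x_i)$ to $\theta S_\theta$. By the variational formula for the superquantile, the second type contributes
$$
\frac\omega8+\frac\omega8\min_y\Big\{y+\frac2m\sum_i(x_i-y)_+\Big\}
=\frac\omega8+\frac\omega{8m}\min_y\sum_i\big(x_i+|x_i-y|\big).
$$
Adding the two contributions gives (1). ∎

## B Algorithm: Convergence Proofs

**Lemma 6.** *For $\delta\le1$, the routine $\mathrm{Solve}(\eta,\delta)$ can be implemented with $CL/\delta^2$ queries so that, given the past, (2) fails with probability at most $T^{-2}$.*

*Proof.* Run $N$ steps of projected subgradient descent, with step size $N^{-1/2}$, on the sampled functions $\theta\eta+(F_z(\cdot)-\eta)_+$. These functions are convex, $1$-Lipschitz and $[0,1]$-valued, so the regret is at most $\sqrt N$ [18]. Let $w$ be the average iterate. The Azuma and Jensen inequalities give $f_i(w,\eta)\le h_i(\eta)+C\sqrt{L/N}$, except with probability $T^{-2}/2$.

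Estimate $f_i(w,\eta)$ from $N$ further queries. By Hoeffding's inequality, the estimation error is at most $C\sqrt{L/N}$, except with probability $T^{-2}/2$. Choose $N$ so that both errors are at most $\delta/3$, and return the estimate plus $\delta/3$. ∎

Fix a minimizer $\eta^\star$ of $\sum_ih_i$. Call the summary of block $i$ *$\varepsilon$-accurate* if $U_i(\eta^\star)\le h_i(\eta^\star)+\varepsilon$.

**Lemma 7.** *Consider a phase for block $i$ with $1/T\le\delta\le\Delta\le1$. Suppose all calls to Solve satisfy (2), and the other summaries are $\Delta$-accurate. Then steps 1–3 make at most $CL^{3/2}\sqrt{m\Delta/\delta}$ calls, and the new summary is $7\delta$-accurate.*

*Proof.* The function $\psi=h_i+\sum_{j\ne i}U_j$ is convex and $m$-Lipschitz. At every evaluated point, $\psi\le\hat\psi\le\psi+\delta$. Since $\psi\ge\sum_jh_j$,
$$
\psi(\eta^\star)\le\sum_jh_j(\eta^\star)+m\Delta\le\min\psi+m\Delta.\tag{4}
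$$

*Search.* Let $\eta_1<\eta_2$ be the trisection points, and suppose the right third is discarded. Then $\psi(\eta_1)\le\psi(\eta_2)+\delta$. By convexity, $\psi\ge\psi(\eta_2)-\delta$ on the discarded third. The other case is symmetric. So each repetition raises the minimum over the retained interval by at most $\delta$. The final interval has length at most $\delta/m$, whence $\psi(\eta_0)\le\min\psi+(J+1)\delta$.

*Bracket.* The Lipschitz bound gives $\psi(\eta_\pm)\le H+\delta$. By (4), a point with $\hat\psi>H$ has $\psi>\max\{\psi(\eta_0),\psi(\eta^\star)\}$, so it cannot lie between $\eta_0$ and $\eta^\star$. Therefore $\eta^\star\in[\eta_-,\eta_+]$. On this interval, the oscillation of $\psi$ is at most
$$
V=m\Delta+(J+4)\delta\le CLm\Delta .
$$
The first two steps make $O(L)$ calls.

*Accuracy.* Define the defect of a function on an interval as the average of its endpoint values minus its midpoint value. The defects of $\hat h$ and $h_i$ differ by at most $\delta$. On an interval that is not split, $h_i$ therefore has defect at most $3\delta$. For intervals of length at most $\delta$, this follows instead from the Lipschitz bound.

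The chord of $h_i$ minus $h_i$ is concave and nonnegative, so it is at most twice its midpoint value, and hence at most $6\delta$. Interpolating between the endpoints of an unsplit interval containing $\eta^\star$ gives $U_i(\eta^\star)\le h_i(\eta^\star)+7\delta$.

*Number of calls.* On a split interval, $h_i$ has defect greater than $\delta$. So does $\psi$, because $\psi-h_i$ is convex. Thus the increment of $\psi$ over the second half exceeds its increment over the first half by more than $2\delta$.

Fix a depth of the recursion, so that all intervals have equal length. To the right of a minimizer of $\psi$ on $[\eta_-,\eta_+]$, the increments over successive half-intervals are nonnegative and nondecreasing. Hence $\psi$ rises by at least $2q\delta$ over the $q$th split interval on that side. There are therefore at most $\sqrt{V/\delta}$ such intervals. The same holds on the left, so at most $2\sqrt{V/\delta}+1$ intervals are split at this depth. There are $O(L)$ depths, and each split causes two new calls. ∎

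**Proof of Theorem 3.** By Lemmas 6 and 7, a phase with index $k$ that meets their hypotheses needs at most
$$
C_0L^{5/2}\sqrt m\;\varepsilon_{k-1}^{1/2}\,\varepsilon_k^{-5/2}
$$
queries, where $C_0\ge49$ is absolute. Put $\rho=C_0L^{5/2}\sqrt m/n$. If $\rho\ge1$, the theorem is trivial because the error is at most $1$.

Otherwise take $\varepsilon_k=\rho^{\alpha_k}$. Since $5\alpha_k-\alpha_{k-1}=2$, the number of queries above equals $n$. Also $\delta=\varepsilon_k/7\ge\sqrt\rho/7\ge1/T$.

There are at most $T$ calls to Solve, so all of them succeed with probability at least $1-1/T$. On this event, we show by induction that phase $p$ produces an $\varepsilon_k$-accurate summary, where $k=\lceil p/(m-1)\rceil$.

- If $p\le m-1$, then $k=1$. Each other summary is either initial or comes from an earlier phase, so it is $1$-accurate.
- If $p\ge m$, the other summaries come from phases $p-m+1,\dots,p-1$, whose indices are at least $k-1$.

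In both cases Lemma 7 applies.

The final summaries come from phases $p\ge(K-1)m+1$, whose indices are at least $R$. By (3) and Property 1,
$$
\theta S_\theta\big(w_1(\hat\eta),\dots,w_m(\hat\eta)\big)\le\frac1m\sum_iU_i(\hat\eta)\le\frac1m\sum_iU_i(\eta^\star)\le\theta\min S_\theta+\rho^\alpha .
$$
The expected error is at most $\rho^\alpha/\theta+1/T$. Since $\alpha\le1/2$, the stated bound follows. ∎

## C Lower Bounds: Constructions and Proofs

The two parts of Theorem 4 share Sections C.1 and C.2. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$. Let $\bar\tau\le1/32$ be a sufficiently small absolute constant, and put $Q=\lceil2(R+1)/\bar\tau\rceil$. A parameter $\Lambda\ge1$ will be chosen separately for each part.

### C.1 Hiding a Scalar

**Scales.** Put $\ell_0=1$, and for $k=1,2,\dots$ define
$$
r_k=\big\lceil(\Lambda\ell_{k-1}^4)^{1/5}\big\rceil,\qquad\ell_k=\frac{\ell_{k-1}}{Qr_k}.
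$$
Stop at the first index $M$ such that $M=R$ or $\Lambda\ell_M^4<1$. Then set $r_{M+1}=2$ and $\ell_{M+1}=\ell_M/(2Q)$. By construction,
$$
\frac{\ell_k^4}{r_k}\le\frac1\Lambda\quad(1\le k\le M),\qquad\text{and}\qquad\ell_M^4<\frac1\Lambda\ \text{ if }M<R.\tag{5}
$$

For $k\le M$ we have $\Lambda\ell_{k-1}^4\ge1$, so $r_k\le2(\Lambda\ell_{k-1}^4)^{1/5}$. The numbers $Y_k=(2Q)^5\Lambda\ell_k^4$ therefore satisfy $Y_k\ge Y_{k-1}^{1/5}$. It follows that $Y_M\ge\Lambda^{5^{-R}}$, and so
$$
\ell_{M+1}^2\ge(2Q)^{-9/2}\Lambda^{-\alpha}.\tag{6}
$$

**Digits.** For $1\le k\le M+1$, draw $j_k$ independently and uniformly from $\{0,\dots,r_k-1\}$. Put
$$
c_k=\sum_{q=1}^kj_q\ell_q,\qquad x^\star=c_{M+1},\qquad\tau_k=\frac{2(M+1)\,j_{k+1}\ell_{k+1}}{\ell_k}\quad(0\le k\le M).
$$
Then $0\le\tau_k\le\bar\tau$ and $0\le x^\star-c_k\le2\ell_k/Q<\ell_k/4$. For $k\ge1$, the ratio $c_k/\ell_k$ is an integer congruent to $j_k$ modulo $r_k$.

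**Levels.** A model is $w=(x,u_1,\dots,u_M)$, with $|x|\le1$ and $\|u_k\|\le2$. Level $0$ is the function $G_0(x)=x^2-\tau_0x$. For $1\le k\le M$, we will construct a convex function $G_k(x,u_k)$, with values and subgradients bounded by an absolute constant, such that
$$
\min_{u}G_k(x,u)=x^2-\tau_k\ell_kx+\mathrm{const}\qquad\text{for }|x-c_k|\le\ell_k/4.\tag{7}
$$
The constant may depend on the digits. Each $G_k$ has a *secret part* that depends only on $j_1,\dots,j_{k+1}$. The rest of $G_k$ does not depend on the digits.

Let $\Phi(x)=G_0(x)+\sum_{k=1}^M\min_uG_k(x,u)$. The function $\Phi(x)-x^2$ is convex. By (7),
$$
\Phi'(x^\star)=2(M+1)x^\star-\sum_{k=0}^M\tau_k\ell_k=0 .
$$
Hence $\Phi(x)\ge\Phi(x^\star)+(x-x^\star)^2$ on $[-1,1]$.

**Blocks.** Put $p_k=m+k(m-1)$, and assign level $k$ to the block congruent to $p_k$ modulo $m$. Apply Property 2 with
$$
g_i=\frac1{C_1R}\sum_{k\text{ assigned to }i}G_k,
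$$
where the absolute constant $C_1$ is large enough for its hypotheses to hold.

Let $y$ be the lower median of the first coordinates $x_1,\dots,x_m$ of the output. It attains the minimum in (1). Since each $g_i$ is $1$-Lipschitz,
$$
\sum_i\big(g_i(w_i)+|x_i-y|\big)\ge\frac{\Phi(y)}{C_1R}.
$$
The value $\Phi(x^\star)/(C_1R)$ is attained by serving one model to all blocks, namely $x=x^\star$ with each $u_k$ optimal. Thus $\min S_\theta=\min F_\theta$. Moreover, the error is at least $\omega(y-x^\star)^2/(8\theta mC_1R)$.

The domain has diameter at most $D=5\sqrt R$. To normalize it, shrink it by the factor $D$ and replace each loss $F(w)$ by $F(Dw)/D^2$. This does not increase the values, the Lipschitz constant or the smoothness constant, and it divides the error by $D^2$. We keep the original coordinates in what follows. Since $\omega/\theta\ge(1-\theta)/2$, the normalized instance satisfies
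$$
\text{error}\ge\frac{c\,(1-\theta)}{mR^2}\,(y-x^\star)^2.\tag{8}
$$

### C.2 A Reference Experiment

We compare the real run with a *reference run*, in which some secret parts are omitted when queries are answered.

- For $1\le k<M$, the secret part of level $k$ is omitted before phase $p_k$.
- The secret part of level $M$ is always omitted.

Level $0$ belongs to block $m$, so it cannot be queried before phase $p_0=m$. Call a query *premature for level $k$* if it goes to the block of level $k$ while that secret part is omitted. The reference run has three properties.

**(R1)** For $1\le k\le M$, the digit $j_k$ is independent of the pair formed by $(j_1,\dots,j_{k-1})$ and the history before phase $p_{k-1}$. Indeed, that history depends on the digits only through levels at most $k-2$.

**(R2)** Unless $k=M<R$, every query that is premature for level $k$ occurs before phase $p_{k-1}$. To see this, note first that such a query occurs before phase $p_k$. For $k=M=R$, this holds because $p_R>Km$. The last visit to that block before phase $p_k$ is no later than phase $p_k-m=p_{k-1}-1$.

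**(R3)** The digit $j_{M+1}$ is independent of the pair formed by $(j_1,\dots,j_M)$ and the output.

**Lemma 8.** *Suppose the joint laws of the digits and the output in the two runs are within total variation distance $1/4$. Then some instance has expected error at least $c(1-\theta)m^{-1}R^{-13/2}\Lambda^{-\alpha}$.*

*Proof.* Given $j_1,\dots,j_M$, the two possible values of $x^\star$ are $\ell_{M+1}$ apart. By (R3), the event $|y-x^\star|\ge\ell_{M+1}/2$ has probability at least $1/2$ in the reference run. It therefore has probability at least $1/4$ in the real run. Combine (6), (8) and $Q\le CR$, and pick an instance whose expected error is at least the average. ∎

### C.3 Smooth Losses: Proof of Theorem 4(a)

Take $\Lambda=AR^3TL$, where $A\ge3$ is an absolute constant chosen at the end.

**Construction.** Fix a level $k\ge1$ and drop the subscript from $\ell_k,r_k,j_k,\tau_k,u_k$. Choose unit vectors $e_0,\dots,e_{r-1}\in\mathbb R^{d_0}$ at mutual distances at least $1$. Since $r\le2\Lambda$, random sign vectors and Hoeffding's inequality show that $d_0\le C\log(2\Lambda)\le CL\log A$ suffices.

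Write $u=(v,t)\in\mathbb R^{d_0}\times\mathbb R$, and define
$$
\gamma(s)=\sum_{a\in\mathbb Z}\chi(s-a)\,\big(e_{a\bmod r},\ s-a\big),\qquad
\varphi_j(u)=t\,\chi(\|v-e_j\|).
$$
At most one term of $\gamma(s)$ is nonzero. The curve $\gamma$ and its first two derivatives are bounded by absolute constants. The same holds for $\varphi_j$ on $\|u\|\le2$. The supports of $\varphi_0,\dots,\varphi_{r-1}$ are disjoint.

For a small absolute constant $\kappa>0$, set
$$
G_k(x,u)=x^2+\kappa\ell^2\|u-\gamma(x/\ell)\|^2-\ell^2\tau\,\varphi_j(u).
$$
The last term is the secret part. It does not involve $x$, so both its value and its gradient are $O(\ell^2)$.

To check convexity, use the variables $(s,u)$ with $s=x/\ell$. The second derivative of $G_k/\ell^2$ in the direction $(\dot s,\dot u)$ is
$$
2\dot s^2+2\kappa\|\dot u-\gamma'\dot s\|^2-2\kappa\langle u-\gamma,\gamma''\rangle\dot s^2-\tau\nabla^2\varphi_j[\dot u,\dot u]
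\ \ge\ (2-C\kappa)\dot s^2+(\kappa-C\bar\tau)\|\dot u\|^2 .
$$
This is nonnegative if we first choose $\kappa$ small and then choose $\bar\tau\le\kappa$ small. In the variables $(x,u)$, the value, gradient and Hessian of $G_k$ are bounded by absolute constants.

To check (7), let $|x-c_k|\le\ell/4$. Then $\gamma(x/\ell)=(e_j,(x-c_k)/\ell)$. The point
$$
v=e_j,\qquad t=\frac{x-c_k}\ell+\frac\tau{2\kappa}
$$
is feasible and stationary in $u$, so it is a minimizer. Its value is $x^2-\tau\ell(x-c_k)-\ell^2\tau^2/(4\kappa)$, as required.

**Noise.** The total dimension is $d\le CRL\log A$. Let $\xi=(\xi_0,\xi')\in\mathbb R^{1+d}$ have law $\mathcal N(0,\sigma^2I)$ conditioned on $\|\xi\|\le1$, where
$$
\sigma^{-1}=\sqrt{d+1}+\sqrt{2\log(8T)},\qquad\text{so that}\qquad\sigma^{-2}\le CRL\log A .
$$
In Property 2, take
$$
\tilde g_i(w)=g_i(w)+\frac{\xi_0+\langle\xi',w\rangle}{C_1R}.
$$
This has mean $g_i$. For $C_1$ large, it is bounded by $1$, is $1$-Lipschitz, and has a $1$-Lipschitz gradient.

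By Gaussian concentration, the unconditioned vector has norm greater than $1$ with probability at most $1/(8T)$. Removing the conditioning therefore changes the law of the real run by at most $1/8$ in total variation. From now on, both runs use unconditioned noise, and the algorithm is extended arbitrarily to the additional answers.

**Comparing the Runs.** Include the type of each sampled device in the history. Only the third type answers differently in the two runs. Given the query $w$, its answer is an invertible function of
$$
\big(G(w)-\langle\nabla G(w),w\rangle+\xi_0,\ \ \nabla G(w)+\xi'\big),
$$
where $G$ is the sum of the levels in the available block. This vector is Gaussian with covariance $\sigma^2I$.

Omitting the secret part of level $k$ shifts its mean by at most $C\ell_k^2$. It does not shift the mean at all unless $u_k\in\operatorname{supp}\varphi_{j_k}$. The chain rule for relative entropy and the Cauchy–Schwarz inequality give
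$$
\mathrm{KL}(\text{reference}\,\|\,\text{real})\le\frac{CR}{\sigma^2}\sum_{k=1}^M\ell_k^4\;\mathbb E_{\rm ref}\big[\#\{\text{queries premature for }k\text{ with }u_k\in\operatorname{supp}\varphi_{j_k}\}\big].
$$
By (R1), (R2) and the disjointness of the supports, the expectation is at most $T/r_k$. The only exception is $k=M<R$, where we bound it by $T$. In either case, (5) bounds the $k$th summand by $T/\Lambda$. Hence
$$
\mathrm{KL}(\text{reference}\,\|\,\text{real})\le\frac{CR^2T}{\sigma^2\Lambda}\le\frac{C\log A}A\le\frac1{32}
$$
for $A$ large. Pinsker's inequality [9] bounds the total variation distance by $1/8$. Together with the cost of removing the conditioning, this verifies the hypothesis of Lemma 8.

Finally, $\Lambda^{-\alpha}\ge(AR^3KmL)^{-1/2}n^{-\alpha}$ and $R\le2K$, which gives the stated bound. ∎

### C.4 Full Access: Proof of Theorem 4(b)

Take $\Lambda=16RT$ and $\tilde g_i=g_i$, so that each block has three devices.

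**Construction.** Fix a level $k\ge1$ and again drop its subscript. The number $1/\ell$ is an integer. Put
$$
N=\ell^{-4},\qquad\beta=\frac{\ell^2}{32(N+1)},\qquad a^\star=\frac{c_k}\ell .
$$
For $a\in\{0,\dots,1/\ell\}$, define
$$
B_a(x)=x^2-\tfrac12\big(|x-a\ell|-\ell/4\big)_+^2 .
$$
Each $B_a$ is differentiable and $1$-strongly convex.

Give each pair $(a,q)$ with $1\le q\le N$ its own group of $d_1$ coordinates of $u$. Let $e_{a,q}$ be supported on that group, with independent uniform entries $\pm d_1^{-1/2}$. These vectors are orthonormal. They are drawn independently of each other, of the other levels and of the digits.

Define $G_k$ as the maximum of the *chain pieces*
$$
B_a(x)+\langle e_{a,q},u\rangle-q\beta
$$
and of the *secret piece*
$$
B_{a^\star}(x)-\frac{\ell^2}{16}-\ell^2\tau\,\zeta(x/\ell-a^\star),\qquad\text{where }\zeta(s)=s\chi(s).
$$
The reported subgradient is the gradient of the first maximal piece in a fixed order.

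For $\bar\tau\sup|\zeta''|\le1$, the secret piece is convex. It lies between $B_{a^\star}-3\ell^2/32$ and $B_{a^\star}-\ell^2/32$. All pieces have values and gradients bounded by absolute constants.

To check (7), let $|x-c_k|\le\ell/4$. The secret piece equals $x^2-\tau\ell(x-c_k)-\ell^2/16$ and does not depend on $u$. At $u=-N^{-1/2}\sum_qe_{a^\star,q}$, the pieces of chain $a^\star$ are at most $x^2-\ell^2$. Those of the other chains are at most $x^2-\ell^2/8$. So the secret piece is maximal there, which proves (7).

**Revealing the Chains.** In the reference run, we also omit each chain piece until its vector has been *revealed*. The vectors of a chain are revealed in the order $q=1,\dots,N$. A chain is *finished* once all its vectors are revealed.

When the block of this level is queried at a point with first coordinate $x$, select the nearest unfinished chain with $a\ell\le x$ and the nearest unfinished chain with $a\ell>x$, whenever they exist. Reveal the next vector of each selected chain, and then answer using the pieces that are not omitted. This rule does not use the digits, so (R1)–(R3) still hold, with the revealed vectors included in the history.

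We define two bad events in the reference run.

*The event $E_1$:* at some level, some query has $|\langle e_{a,q},u\rangle|\ge\beta/2$ for a vector that was unrevealed when the query was made. Given the history, the unrevealed vectors keep their original law. By Hoeffding's inequality, each query and vector contributes probability at most $2\exp(-d_1\beta^2/32)$. By (6), the number of vectors and $1/\beta$ are polynomial in $T$. So some $d_1$ polynomial in $T$ gives $\mathbb P(E_1)\le1/8$.

*The event $E_2$:* for some level $k$, the chain $a^\star$ is already finished when a query premature for level $k$ is made. At most $2T/N=2T\ell_k^4$ chains of this level are ever finished.

- If $k=M<R$, this number is less than $1$ by (5), so no chain is finished.
- Otherwise, condition on $j_1,\dots,j_{k-1}$ and the history before phase $p_{k-1}$. By (R1), $a^\star$ is uniform over $r_k$ values. By (R2) and (5), level $k$ contributes probability at most $2T\ell_k^4/r_k\le2T/\Lambda$.

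Therefore $\mathbb P(E_2)\le2RT/\Lambda=1/8$.

**Comparing the Runs.** Outside $E_1\cup E_2$, we claim that no omitted piece attains the true maximum at any query.

Consider an omitted chain piece $(a,q)$. Its value is less than $B_a(x)-(q-\frac12)\beta$. Its chain is unfinished, so the query revealed a piece $(a',q')$ on the same side of $x$. That piece has value greater than $B_{a'}(x)-(q'+\frac12)\beta$.

- If $a=a'$, then $q\ge q'+1$, so the revealed piece is strictly larger.
- If $a\ne a'$, then $a\ell$ is at least $\ell$ farther from $x$ than $a'\ell$ is. Hence $B_a(x)\le B_{a'}(x)-9\ell^2/32$. Since $(q'+\frac12)\beta<\ell^2/32$, the revealed piece is again strictly larger.

Now suppose the secret piece is omitted. Outside $E_2$, chain $a^\star$ had an unrevealed vector when the query was made. Outside $E_1$, the corresponding piece exceeds $B_{a^\star}(x)-\ell^2/32$, and so it exceeds the secret piece. This proves the claim.

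Couple the two runs by using the same digits, the same vectors and the same randomness for the algorithm. By induction on the queries, they receive identical answers outside $E_1\cup E_2$, an event of probability at most $1/4$. Lemma 8 applies, and $\Lambda^{-\alpha}\ge(16RKm)^{-1/2}n^{-\alpha}$ gives the stated bound. ∎

### C.5 Proof of Corollary 5

By definition,
$$
\frac{(K-1)m}{m-1}\le R\le\frac{Km}{m-1}.
$$
For $K=1+\lceil\frac{m-1}m\log_5\log n\rceil$, we have $5^R\ge\log n$, so $n^{-\alpha}\le\sqrt e\,n^{-1/2}$. Theorem 3 then gives expected error at most $n^{-1/2}\log^2n$ for large $n$.

Conversely, fix $\epsilon\in(0,1)$ and let $K\le(1-\epsilon)\frac{m-1}m\log_5\log n$. Then $5^R\le(\log n)^{1-\epsilon}$, so
$$
n^{-\alpha}\ge n^{-1/2}\exp\big(\tfrac12(\log n)^\epsilon\big).
$$
The last factor grows faster than every power of $\log n$. For large $n$, the bound of Theorem 4(a) therefore exceeds $n^{-1/2}\log^2n$ for all such $K$. ∎
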